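# The Accuracy Limit of Community Sensing with Approximately Correct Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Peer Truth Serum of Faltings, Li and Jurca pays sensor operators according to a public map built from their own reports. We ask how accurate the map can be when each agent's prior is within a factor 1+ε of the true distribution. Agents satisfy the rational update property and respond optimally to a reference reading that they believe to be honest. We consider all mechanisms that hear from an agent only after her measurement and score her against that reading. When the number of pollution levels is unrestricted, the best worst-case limiting χ² error is exactly ε, although each prior has error at most ε²/4. The Peer Truth Serum attains this limit. For fixed populations, N levels, ε ≤ 1/2 and no trusted readings, the limit in total variation is Θ(min{Nε, √ε}). If agents are also Bayesian, the worst case of the Peer Truth Serum remains ε, but a randomized variant achieves ε²/4, which is optimal to leading order as ε → 0.

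**Index Terms**—Mechanism design, peer prediction, community sensing, heterogeneous priors, minimax lower bounds.

## 1 INTRODUCTION

A city that builds its pollution map from privately operated sensors cannot inspect the readings. It can only influence the operators through the way it pays them. Faltings, Li and Jurca [4] proposed the *Peer Truth Serum* (PTS) for this purpose. It rewards a report that matches a reference value, in inverse proportion to the probability of that value on the current map.

An operator whose prior differs from the map may misreport. The argument of [4] is that these misreports move the map towards the truth, provided that priors are *informed*: at every level, the prior must lie between the map and the true distribution. As the map improves, this condition forces every prior to become exact. Real operators will keep small errors, and different operators will keep different ones. We determine what these errors cost, and whether another payment rule could reduce the cost.

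Suppose that every prior is within a factor $1+\epsilon$ of the true distribution, that belief updates satisfy the one condition imposed in [4], and that agents take the reference value to be honest. We prove the following for mechanisms that score one message per agent, sent after the measurement.

1. After $T$ reports on $N$ levels, the suitably initialized PTS has expected χ² error at most $\epsilon+(1+\epsilon)(N-1)/T$ (Proposition 1).
2. **No mechanism can replace the term $\epsilon$ by a smaller constant valid for all $N$** (Proposition 3). This is the main result. It holds even if the center learns every agent's full posterior and has any fixed number of trusted readings.
3. For fixed populations, $\epsilon\le1/2$ and no trusted readings, the optimal limiting error in total variation is $\Theta(\min\{N\epsilon,\sqrt\epsilon\})$ (Propositions 2 and 4). With many levels, the map is thus far less accurate in the worst case than each agent was before measuring.
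4. If each agent's beliefs come from a Bayesian model with conditionally independent readings, the optimal χ² error falls to $(1+O(\epsilon))\epsilon^2/4$. The worst case of the PTS stays at $\epsilon$, while a randomized version attains the new limit (Propositions 5 to 7).

Sections 2 and 3 give the model and earlier work. Section 4 analyzes the PTS, Section 5 proves the lower bounds, and Section 6 treats Bayesian agents. Section 7 gives an example in which a perfect map deteriorates along a strict equilibrium.

## 2 THE SETTING

Fix one location. Readings take values in a set $V$ of $N\ge2$ levels and have an unknown, strictly positive distribution $Q$. We measure the error of an estimate $S$ by

$$\chi^2(S,Q)=\sum_v\frac{S(v)^2}{Q(v)}-1,\qquad d(S,Q)=\frac12\sum_v|S(v)-Q(v)|\le\frac12\sqrt{\chi^2(S,Q)}.$$

Throughout, $\epsilon>0$ and $\kappa=1+\epsilon$.

An agent's *type* consists of a prior $Pr$ and a posterior $Pr_o$ for each possible observation $o$. These are her beliefs about a reference reading $q$.

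*Definition 1:* A type is *admissible* for $Q$ if

$$\frac{Pr_o(o)}{Pr(o)}>\frac{Pr_o(v)}{Pr(v)}\quad\text{for all }v\ne o, \tag{1}$$

$$\frac{Pr(u)}{Q(u)}\le\kappa\,\frac{Pr(v)}{Q(v)}\quad\text{for all }u,v. \tag{2}$$

Condition (1) is the *rational update property* of [4]. Condition (2) replaces informedness. It confines $Pr/Q$ to an interval of length at most $\epsilon$, so $\chi^2(Pr,Q)\le\epsilon^2/4$ and $d(Pr,Q)\le\epsilon/4$.

Agents $t=1,\dots,T$ participate once each. The type of agent $t$ is admissible and may depend on all earlier events. Her observation $o_t\sim Q$ is independent of her type and of the past. In the special case of a *population*, types are drawn independently from a fixed distribution with finite support. An *instance* consists of $Q$ and a population.

*Definition 2:* A *mechanism* offers each agent a set of messages and a payment that depends on her message and on $q$. The offer may depend on earlier messages, on randomization, and on $B\ge0$ trusted independent readings from $Q$. Reference values are derived from messages or trusted readings. After $T$ agents, the mechanism outputs a distribution $S$. Unless stated otherwise, $B=0$.

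Each agent sends a message that maximizes her expected payment under $Pr_o$. If $q$ is a peer's report, this is the best response to honest peers, as in the examples of [4]. If $q$ is a single trusted reading, withheld until the end and used only for scoring, it is optimal whatever the others do. We make no claim about all equilibria of the peer game, which include those where everyone reports the same level.

Guarantees must hold however ties are broken. In lower bounds we may therefore let ties be broken by a rule that depends only on the offer and the posterior. This gives the following fact.

**(F)** *The output of a mechanism is a randomized function of the agents' posteriors and the trusted readings.*

The PTS starts from a histogram $H_0$ with entries at least $1/2$ and total mass $h$. Let $C_t(v)$ count the reports of $v$ among the first $t$. The public map is $R^t=(H_0+C_t)/(h+t)$. Up to a positive affine transformation, agent $t$ receives $1/R^{t-1}(s)$ if her report $s$ equals $q$, and nothing otherwise. Her *best responses* to a map $R$ are thus the maximizers of $Pr_o(s)/R(s)$. We take the output to be $S^T=C_T/T$, which satisfies $d(S^T,R^T)\le h/(h+T)$.

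## 3 INCENTIVE SCHEMES FOR UNKNOWN PRIORS

### 3.1 Mechanisms that obtain additional information

Peer prediction [8] requires the center to know the agents' belief model. The Bayesian Truth Serum [9] removes this requirement, but assumes that the model is common to all agents. Witkowski and Parkes [15] allow private priors by eliciting them before the observation, a step that [4] argues cannot be enforced in sensing. Qiu, Carroll and Allen [10] obtain approximate truthfulness for priors of bounded ratio, using experts who report both priors and posteriors. Multi-task mechanisms such as [13] compare reports across independent tasks. Schemes that elicit priors or use several tasks fall outside Definition 2.

### 3.2 Mechanisms that obtain a single value

The PTS develops the opinion poll mechanism of Jurca and Faltings [7]. Its essential uniqueness as a truthful payment rule under (1) is established in [3] and [5].

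The closest work to ours is by Faltings, Jurca and Radanovic [3]. They prove convergence to $Q$ for a common prior under a weaker form of informedness. They also show, within their class of mechanisms, that exact convergence cannot be guaranteed for uninformed priors (their Theorem 4). Their Proposition 3 uses the fact that two agents with equal posteriors cannot be told apart, and our lower bounds apply this idea to entire populations. Radanovic and Faltings [11] obtain an asymptotically exact histogram by adapting the PTS, when all agents share one Bayesian model.

These results say when the limiting error is zero. To our knowledge, the optimal size of a nonzero error has not been determined before.

## 4 THE ERROR OF THE PEER TRUTH SERUM

### 4.1 Agents with arbitrary admissible beliefs

We use the quadratic potential of Sainte-Laguë's apportionment method [12].

*Lemma 1:* Let $W$ be a positive distribution and $\lambda\ge1$. Suppose that for each $t$ there is a random level $w_t$, with conditional law $W$ given $C_{t-1}$, such that the report $s_t$ satisfies

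$$\frac{R^{t-1}(s_t)}{W(s_t)}\le\lambda\,\frac{R^{t-1}(w_t)}{W(w_t)}.$$

Then $E\chi^2(S^T,W)\le\lambda-1+\lambda(2h-1)/T$.

*Proof:* Let $\Phi_t=\sum_vC_t(v)^2/W(v)$ and $H_t=H_0+C_t$. Since $H_0\ge1/2$,

$$\Phi_t-\Phi_{t-1}=\frac{2C_{t-1}(s_t)+1}{W(s_t)}\le\frac{2H_{t-1}(s_t)}{W(s_t)}\le2\lambda\frac{H_{t-1}(w_t)}{W(w_t)}.$$

The last term has expectation $2\lambda(h+t-1)$. Summing gives $E\Phi_T\le\lambda(T^2+(2h-1)T)$. Finally, $\Phi_T/T^2=1+\chi^2(S^T,W)$. □

*Proposition 1:* For any sequence of admissible types, possibly chosen adaptively, the PTS satisfies

$$E\chi^2(S^T,Q)\le\epsilon+(1+\epsilon)\frac{2h-1}{T}.$$

*Proof:* Let $s$ be a best response to $R$ after observing $o$. By (1), $Pr_o(o)>0$. Optimality of $s$, then (1), then (2) give

$$\frac{R(s)}{R(o)}\le\frac{Pr_o(s)}{Pr_o(o)}\le\frac{Pr(s)}{Pr(o)}\le\kappa\frac{Q(s)}{Q(o)}. \tag{3}$$

Apply Lemma 1 with $W=Q$, $w_t=o_t$ and $\lambda=\kappa$. □

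If $H_0\equiv1/2$, then $(2h-1)/T=(N-1)/T$, which is exactly the expected χ² error of $T$ honest reports. The center does not need to know $\epsilon$.

### 4.2 Agents drawn from a population

Call a positive distribution $R^*$ *self-consistent* if best responses to $R^*$, with suitable randomization over ties, have law $R^*$. This is the pari-mutuel consensus of Eisenberg and Gale [2] for bettors who hold the agents' posteriors. Its existence and uniqueness are due to them, and [6] studies related averaging dynamics. We include a short proof that also gives convergence of the PTS.

*Proposition 2:* Every instance has a unique self-consistent $R^*$, and the PTS satisfies $E\chi^2(S^T,R^*)\le(2h-1)/T$. Moreover,

$$\chi^2(R^*,Q)\le\epsilon,\qquad d(R^*,Q)\le\min\{(N-1)\epsilon,\ \sqrt\epsilon/2\}.$$

*Proof:* Let $p$ be the posterior of a random agent and $o$ her observation. The convex function

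$$F(z)=E\max_v\big(\log p(v)-z_v\big)+\sum_ve^{z_v}$$

is at least $E\log p(o)+\sum_v(e^{z_v}-Q(v)z_v)$, so it attains its minimum. At a minimizer, the condition $0\in\partial F(z)$ says that some randomized maximizer $s^*$ of $p(v)e^{-z_v}$ has law $(e^{z_v})_v$. This law is self-consistent.

Now take any self-consistent $R^*$, and let $s_t^*$ be the associated response of agent $t$. It has law $R^*$ and is independent of the past. Optimality of $s_t$ and of $s_t^*$ under her posterior $p_t$ gives

$$\frac{R^{t-1}(s_t)}{R^{t-1}(s_t^*)}\le\frac{p_t(s_t)}{p_t(s_t^*)}\le\frac{R^*(s_t)}{R^*(s_t^*)}.$$

Lemma 1 with $W=R^*$ and $\lambda=1$ gives the convergence bound, and hence uniqueness.

Put $r=R^*/Q$. By (3), $r(s^*)\le\kappa r(o)$. Taking expectations yields $1+\chi^2(R^*,Q)\le\kappa$, and so $d(R^*,Q)\le\sqrt\epsilon/2$.

Suppose that $V$ splits into nonempty sets $V_1,V_2$ with $\min_{V_2}r>\kappa\max_{V_1}r$. Then $o\in V_1$ implies $s^*\in V_1$, so $R^*(V_1)\ge Q(V_1)$ and $\max_{V_1}r\ge1$. It follows that $R^*(V_2)>Q(V_2)$, which is impossible. Consecutive values of $r$ in sorted order therefore differ by a factor of at most $\kappa$. Since $\max r\ge1$,

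$$d(R^*,Q)=\sum_vQ(v)(1-r(v))_+\le1-\kappa^{-(N-1)}\le(N-1)\epsilon.\qquad\square$$

## 5 LOWER BOUNDS FOR ALL MECHANISMS

### 5.1 The exact limit

*Proposition 3:* For all $\epsilon,\gamma>0$ and $B\ge0$, there are a finite set $V$ and finitely many instances on $V$ with the following property. For every $T$ and every mechanism with $B$ trusted readings, the average of $E\chi^2(S,Q)$ over these instances exceeds $\epsilon-\gamma$.

We construct many instances that produce the same law of posteriors. A level will be a vector, as for a sensor that measures several pollutants, and each instance shifts a different coordinate. The center cannot tell which coordinate to correct.

The building block is a discrete Gaussian, for which a shift equals an exponential tilt. The same identity underlies the laws whose size-biased version is a rescaling; see [1].

*Lemma 2:* For every $\gamma>0$ there is a positive distribution $\rho$ on a finite cyclic group $X$, with $|X|\ge3$, such that the following holds for all sufficiently small $\alpha\ge0$. Put

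$$\psi(x)=\alpha\rho(x)+(1-\alpha)\rho(x-1),\qquad r=\rho/\psi,\qquad c=\sum_x\rho(x)r(x).$$

Then $c>\kappa-\gamma$, and

$$r(x-1)<\kappa\,r(x)\quad\text{for all }x\in X. \tag{4}$$

*Proof:* By continuity it suffices to treat $\alpha=0$. Choose $\lambda$ with $\max\{1,\kappa-\gamma\}<\lambda<\kappa$. Let $X=\{-L,\dots,L\}$ with cyclic addition, and let $\rho(x)\propto\lambda^{-x^2/2}$.

Then $r(-L)=1$, and $r(x)=\lambda^{1/2-x}$ for $x>-L$. Thus $r(x-1)=\lambda r(x)$ for $x\ge-L+2$. The two remaining cases of (4) follow from $r(L)\le r(-L)\le r(-L+1)$. Finally,

$$c\ge\lambda\,\frac{\sum_{x=-L+1}^{L}\lambda^{-(x+1)^2/2}}{\sum_{x=-L}^{L}\lambda^{-x^2/2}},$$

and the right side tends to $\lambda$ as $L\to\infty$. □

*Proof of Proposition 3:* Apply Lemma 2 with some $\alpha\in(0,1)$. We have $\alpha r\le1$, because $\psi\ge\alpha\rho$. Fix an integer $K\ge2$ with $1/K\le\alpha\min r$. The number $m$ of instances is chosen at the end.

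*Step 1: The distributions.* Let $V=X^m\times\{1,\dots,K\}$, and let $e_1,\dots,e_m$ be the unit vectors of $X^m$. Define

$$W(y,k)=\frac1K\prod_{j}\rho(y_j),\qquad Q_i(y,k)=\frac{W(y,k)}{r(y_i)}=\frac1K\,\psi(y_i)\prod_{j\ne i}\rho(y_j).$$

Instance $i$ has true distribution $Q_i$.

*Step 2: The populations.* In instance $i$, an agent draws a uniformly random function $g:X^m\to\{1,\dots,K\}$. Call the levels $(y,g(y))$ *marked*. Her prior is proportional to $\kappa Q_i$ on marked levels and to $Q_i$ elsewhere, so (2) holds.

She declares each unmarked level $(y,k)$ *ambiguous*, independently, with probability

$$\beta(y)=\frac{1-\alpha r(y_i)}{1-1/K}\in[0,1].$$

All these choices are made before she measures. If the observed level is not ambiguous, her posterior is the point mass on it. If she observes an ambiguous level $(y,k)$, her posterior is $W$ conditioned on the $m$ levels

$$(y,k)\quad\text{and}\quad\big(y-e_i+e_j,\ g(y-e_i+e_j)\big)\ \text{ for }j\ne i.$$

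Point masses satisfy (1). In the ambiguous case, the other $m-1$ levels are marked and have $i$-th coordinate $y_i-1$. Up to a common factor, the ratio of posterior to prior is therefore $r(y_i)$ at the observation, $r(y_i-1)/\kappa$ at these levels, and zero elsewhere. So (1) follows from (4).

*Step 3: The law of the posterior does not depend on $i$.* The probability of observing $(y,k)$ and finding it ambiguous is

$$Q_i(y,k)\big(1-\alpha r(y_i)\big)=(1-\alpha)W(y-e_i,k).$$

The probability of observing it and finding it unambiguous is $\alpha W(y,k)$.

The points $y-e_i+e_j$ with $j\ne i$ are distinct from each other and from $y$. Given an ambiguous observation $(y,k)$, their values under $g$ are thus independent and uniform. Writing $x=y-e_i$, we can generate the posterior as follows.

- With probability $\alpha$, it is the point mass on a level drawn from $W$.
- Otherwise, draw $x\sim\rho^{\otimes m}$ and independent uniform $k_1,\dots,k_m$. The posterior is $W$ conditioned on $\{(x+e_j,k_j):1\le j\le m\}$.

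This description does not involve $i$.

*Step 4: No estimate fits all instances.* Draw $i$ uniformly. Condition on all posteriors, the trusted readings and all randomization in the mechanism and in tie-breaking. By (F), this fixes $S$.

By Step 3, only the trusted readings $(y^b,k^b)$ carry information about $i$. Its conditional law is $\pi_i\propto\prod_{b=1}^B1/r(y_i^b)$. Hence $\pi_i\le\Lambda^B/m$, where $\Lambda=\max r/\min r$.

Define functions on $V$ by $r_j(y,k)=r(y_j)$. Under $W$ they are independent, with mean $c$ and a variance $\sigma^2$ that does not depend on $m$. Put

$$D=c-\sum_j\pi_jr_j,\qquad\varphi_i=r_i+D.$$

Then $E_WD=0$ and $E_WD^2=\sigma^2\sum_j\pi_j^2\le\sigma^2\Lambda^B/m$. Consequently,

$$\sum_vQ_i(v)\varphi_i(v)^2=E_W\frac{(r_i+D)^2}{r_i}=c+E_W\frac{D^2}{r_i}\le c+\frac{\sigma^2\Lambda^B}{m\min r}.$$

At every level we have $\sum_i\pi_i\varphi_i=c$, and also $S^2/Q_i\ge2S\varphi_i-Q_i\varphi_i^2$. Summing over levels and averaging over $i$ gives

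$$\sum_i\pi_i\big(1+\chi^2(S,Q_i)\big)\ge2c-c-\frac{\sigma^2\Lambda^B}{m\min r}.$$

Since $c>\kappa-\gamma$, the right side exceeds $\kappa-\gamma$ for large $m$, independently of $T$ and of the mechanism. Taking expectations completes the proof. □

Together, Propositions 1 and 3 give, for every $\epsilon>0$ and every fixed $B$,

$$\sup_N\ \inf_{\text{mechanisms}}\ \sup_{\text{instances}}\ \limsup_{T\to\infty}E\chi^2(S,Q)=\epsilon.$$

### 5.2 A given number of levels

The exact constant used a large set $V$. The order $\sqrt\epsilon$ in total variation already appears with about $1/\sqrt\epsilon$ levels, two priors, and agents who confuse only adjacent levels.

*Proposition 4:* Let $N\ge2$ and $\epsilon\le1/2$. There are two instances on $N$ levels, each with two distinct priors, such that for every $T$ and every mechanism without trusted readings, one of them has

$$E\,d(S,Q)\ge\tfrac1{20}\min\{N\epsilon,\sqrt\epsilon\}.$$

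*Proof:* Let $n=\min\{N,\lfloor\sqrt{2/\epsilon}\rfloor\}\ge2$, and first use the levels $1,\dots,n$. Put

$$f_k=\frac\epsilon2k(n-k),\qquad u_k=\frac{f_{k-1}-f_k}2=\frac\epsilon2\Big(k-\frac{n+1}2\Big),\qquad Q_\pm(k)=\frac{1\pm u_k}n.$$

Since $\epsilon/2\le1/n^2$, we have $f_k\le1/4$ and $|u_k|\le1/4$. Adjacent probabilities under $Q_\pm$ thus differ by a factor of at most $1+2\epsilon/3<\kappa$.

An agent marks either the even or the odd levels, with equal probability. Her prior is proportional to $\kappa Q_\pm$ on marked levels and to $Q_\pm$ elsewhere. If she observes an unmarked level $k$, she updates as follows.

- In instance $+$, her posterior is uniform on $\{k-1,k\}$ with probability $2f_{k-1}/(1+u_k)$.
- In instance $-$, it is uniform on $\{k,k+1\}$ with probability $2f_k/(1-u_k)$.

These probabilities are at most $2/3$, and they vanish when the neighbor does not exist. In all other cases her posterior is the point mass on her observation. A marked neighbor has a larger prior than $k$, so (1) holds.

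In both instances, the uniform posterior on $\{k,k+1\}$ has probability $f_k/n$, and the point mass on $k$ has probability $(1-(f_{k-1}+f_k)/2)/n$. By (F), $S$ has the same law in both. By the triangle inequality, one of the two expected errors is at least

$$\tfrac12d(Q_+,Q_-)=\frac{\epsilon}{4n}\Big\lfloor\frac{n^2}4\Big\rfloor\ge\frac{\epsilon n}{18}.$$

If $n<N$, multiply $Q_\pm$ and all priors by $0.99$, and spread the remaining mass uniformly over the other levels. Observing one of these produces a point mass posterior. Admissibility and equality of the laws are preserved.

Since $\lfloor z\rfloor\ge2z/3$ for $z\ge2$, we have $\epsilon n\ge0.94\min\{N\epsilon,\sqrt\epsilon\}$. The claim follows from $0.99\cdot0.94/18>1/20$. □

By Proposition 2, the limiting error of the PTS on populations is within a factor 20 of optimal for every $N$ and every $\epsilon\le1/2$.

## 6 BAYESIAN AGENTS

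Condition (1) does not require an agent's posteriors to average to her prior. We now strengthen it so that they do.

*Definition 3:* An admissible type is *Bayesian* if there is a random distribution $\omega$ on $V$ with $Pr(o)Pr_o(v)=E[\omega(o)\omega(v)]$ for all $o,v$.

Such an agent regards her reading and the reference as independent draws from an unknown $\omega$. Different agents may use different laws for $\omega$.

Our constructions use *partition types*. Take a prior $Pr$, a partition of $V$ into cells, and $\delta\in(0,1)$. With probability $1-\delta$, draw a cell $\Gamma$ with probability $Pr(\Gamma)$ and let $\omega=Pr(\cdot\mid\Gamma)$. Otherwise let $\omega$ be the point mass on a level drawn from $Pr$. Then

$$Pr_o=(1-\delta)Pr(\cdot\mid\text{cell of }o)+\delta\,\mathbf 1_o, \tag{5}$$

which satisfies (1).

### 6.1 The Peer Truth Serum does not improve

*Proposition 5:* For all $\epsilon,\gamma>0$, some instance with Bayesian types has $\chi^2(R^*,Q)>\epsilon-\gamma$.

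*Proof:* Apply Lemma 2 with $\alpha=0$. Let $V=X\times\{1,\dots,K\}$ and $Q(x,k)=\psi(x)/K$. An agent marks the levels $(x,g(x))$ for a uniformly random $g$. Her prior is proportional to $\kappa Q$ on marked levels and to $Q$ elsewhere. Her cells are

$$\Gamma_x=\{(x,g(x))\}\cup\{(x+1,k):k\ne g(x+1)\}.$$

Suppose that everyone reports the marked level of her cell. Since $Q(\Gamma_x)=\psi(x)/K+(1-1/K)\rho(x)$, the reports have law

$$R(x,k)=Q(x,k)\,\tilde r(x),\qquad\tilde r=\frac1K+\Big(1-\frac1K\Big)r.$$

At $\delta=0$, expected payments under $R$ within $\Gamma_x$ are proportional to $\kappa/\tilde r(x)$ at the marked level and to $1/\tilde r(x+1)$ at the others. They are zero outside the cell. By (4), $\tilde r(x)<\kappa\tilde r(x+1)$, so the marked level is the unique best response. This remains true for small $\delta>0$.

Hence $R^*=R$. Its error is $(1-1/K)^2(c-1)$, which exceeds $\epsilon-\gamma$ for large $K$. □

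### 6.2 Paying against a random map

*Definition 4:* The *randomized PTS* draws fresh independent unit exponential variables $(Z_v)_{v\in V}$ for each agent and shows them to her. It pays $\min_vZ_v/Z_s$ if her report $s$ equals $q$, and zero otherwise. It outputs the report frequencies $S^T$.

This is the PTS for a map drawn uniformly from the simplex, with payments scaled into $[0,1]$. The agent minimizes $Z_s/Pr_o(s)$. By the classical exponential race, or Gumbel-max, identity [16], her report is a sample from her posterior. The mechanism thus gives up truthful reporting and computes the linear opinion pool [14], still using one value per agent.

*Proposition 6:* For any sequence of Bayesian types, possibly chosen adaptively, the randomized PTS satisfies

$$\sqrt{E\chi^2(S^T,Q)}\le\sqrt\kappa-1+\sqrt{\kappa N/T}.$$

In particular, its limiting χ² error is at most $(\sqrt\kappa-1)^2\le\epsilon^2/4$.

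*Proof:* Given the past and her type, an agent's report has law $M=\sum_oQ(o)Pr_o$. Define an operator on $L^2(Pr)$ by $(A\phi)(v)=\sum_oPr_v(o)\phi(o)$. By Definition 3 it is self-adjoint, fixes constants, and satisfies

$$0\le\langle\phi,A\phi\rangle=E\Big(\sum_v\omega(v)\phi(v)\Big)^2\le\langle\phi,\phi\rangle.$$

Hence $I-A$ has norm at most 1.

Let $f=Q/Pr$ and $a=\min f$. Then $a\le f\le\kappa a$ and $E_{Pr}f=1$. Symmetry of $Pr(o)Pr_o(v)$ gives $M=Pr\cdot Af$. The inequality $E_{Pr}[(\kappa a-f)(f-a)]\ge0$ gives $\mathrm{Var}_{Pr}f\le(\kappa a-1)(1-a)$. Therefore

$$\chi^2(M,Q)=E_{Pr}\frac{((I-A)(f-1))^2}{f}\le\frac{\mathrm{Var}_{Pr}f}{a}\le\kappa+1-\kappa a-\frac1a\le(\sqrt\kappa-1)^2.$$

Also $M/Q=Af/f\le\kappa$.

Let $M_t$ be this law for agent $t$, and use the norm $\|u\|^2=\sum_vu(v)^2/Q(v)$. Write

$$S^T-Q=\frac1T\sum_t(M_t-Q)+\frac1T\sum_t(\mathbf 1_{s_t}-M_t).$$

The first average has norm at most $\sqrt\kappa-1$. The second consists of martingale differences, each with expected squared norm at most $E\sum_vM_t(v)/Q(v)\le\kappa N$. Minkowski's inequality gives the claim. □

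*Proposition 7:* For all $\epsilon,\gamma>0$ there are two instances with $N=2$ and Bayesian types such that, for every $T$, every mechanism without trusted readings has $E\chi^2(S,Q)\ge\epsilon^2/(4\kappa)-\gamma$ on one of them.

*Proof:* Let $V=\{0,1\}$ and $1<\lambda<\kappa$. Put $Q_+(1)=Q_-(0)=\lambda/(1+\lambda)$. For $j\in\{0,1\}$, let type $j$ be the partition type with a single cell and

$$Pr(1)=\frac{1/2+(j-1)\delta}{1-\delta}.$$

For small $\delta$, both types are admissible for both distributions. By (5), $Pr_o(1)=1/2+(j+o-1)\delta$, so the posterior depends only on $j+o$.

In instance $\pm$, give type 1 probability $Q_\mp(1)$. In both instances, $j+o$ is then a sum of independent Bernoulli variables with means $Q_+(1)$ and $Q_-(1)$. By (F), $S$ has the same law in both. For every $S$,

$$\frac{\chi^2(S,Q_+)+\chi^2(S,Q_-)}2=\frac{(1+\lambda)^2}{2\lambda}\big(S(0)^2+S(1)^2\big)-1\ge\frac{(\lambda-1)^2}{4\lambda}.$$

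Take $\lambda$ close to $\kappa$. □

## 7 EXAMPLE

We now show that the square-root loss of the PTS can persist when agents anticipate each other's misreports.

Let $N\ge4$ be even, let $Q$ be uniform on $\{1,\dots,N\}$, and let $\epsilon=4/N^2$. Put $f_k=k(N-k)/N^2\le1/4$. An agent marks the even or the odd levels with equal probability, and her prior gives marked levels $\kappa$ times the weight of the others. For each marked level $k+1\ge2$, she independently forms the cell $\{k,k+1\}$ with probability $2f_k$. All other cells are singletons. Her beliefs are given by (5), with $\delta$ small.

Consider the strategy of *reporting the highest level in one's cell*. It turns an observation $k$ into the report $k+1$ with probability $f_k$, so reports have law

$$R^*(k)=\frac{1+f_{k-1}-f_k}N=\frac1N+\frac{2k-N-1}{N^3}.$$

Let $\nu=1+3/N^2$, and let $G$ be the compact convex set of maps whose adjacent probabilities differ by a factor of at most $\nu$. For $R^*$ this factor is at most $1+2/(N^2-N+1)<\nu$. So both $Q$ and $R^*$ lie in the interior of $G$.

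### 7.1 Incentives

Fix $R\in G$. We compare payments at $\delta=0$. All comparisons are strict on $G$, so they also hold throughout $G$ for some $\delta>0$.

*Honest peer.* An agent with cell $\{k,k+1\}$ gives these levels the weights $1$ and $\kappa>\nu$, so she reports $k+1$. An agent with a singleton cell reports her observation. The strategy is therefore the unique best response, and $R^*$ is self-consistent.

*Peer who uses the same strategy.* Suppose that the agent knows the population and regards her peer's type as independent of the readings. If her cell is $\{k,k+1\}$, she gives the peer reports $k$, $k+1$ and $k+2$ the weights

$$1-f_k,\qquad f_k+\kappa(1-f_{k+1}),\qquad\kappa f_{k+1}.$$

Since $f_{k+1}\le2f_k$, the middle weight satisfies

$$(1+f_k-f_{k+1})+\epsilon(1-f_{k+1})\ge1-f_k+3/N^2>\nu(1-f_k).$$

It is also at least three times the last weight, and $\nu<3$. She therefore reports $k+1$. If her cell is $\{k\}$, she gives $k$ and $k+1$ the weights $1-f_k\ge3f_k$ and $f_k$, so she reports $k$.

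The strategy is thus a strict equilibrium at every $R\in G$, with each agent using her own beliefs.

### 7.2 The resulting map

Start from the perfect map, with $H_0=hQ$. Under this strategy,

$$R^t=\frac{hQ+tR^*}{h+t}+\frac{C_t-tR^*}{h+t}.$$

The first term lies on the segment from $Q$ to $R^*$. By the strong law of large numbers, the supremum over $t$ of the norm of the second term tends to zero almost surely as $h\to\infty$. So, with probability tending to one as $h\to\infty$, the map stays in $G$ forever and converges to $R^*$. We have

$$d(R^*,Q)=\frac1{4N}=\frac{\sqrt\epsilon}8,\qquad d(Pr,Q)=\frac{\epsilon}{2(2+\epsilon)}<\frac1{N^2}.$$

The limiting map is more than $N/4$ times as far from the truth as every prior. Informedness in [4] therefore cannot be relaxed to the requirement that priors be closer to $Q$ than the map in total variation, even by an arbitrarily large fixed factor.

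In fact $|Pr(k)-Q(k)|<2/N^3$ for all $k$. Every prior is thus more accurate than the limiting map at each individual level, except for the two in the middle.

## 8 CONCLUSIONS

We have measured the cost of small errors in the priors of agents who trust the reference reading. Under the rational update property alone, the Peer Truth Serum has the smallest possible worst-case limiting χ² error over all numbers of levels, namely $\epsilon$. Richer messages, adaptive payments and a fixed number of trusted readings do not lower it. A better guarantee needs something more, such as access to priors, a bound on the number of levels, or a stronger assumption on beliefs. Bayesian beliefs suffice: they lower the limit to about $\epsilon^2/4$, which the center can reach by randomizing its payments.

Two questions remain. We have the exact constant only when $N$ is unrestricted, and do not know it for a given $N$. Also, the agents in our lower bounds do not revise their priors in light of the published map, and it is open how slowly they may do so while still removing the error.

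## REFERENCES

[1] R. Arratia, L. Goldstein and F. Kochman. Size bias for one and all. *Probability Surveys*, 16:1–61, 2019.

[2] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30(1):165–168, 1959.

[3] B. Faltings, R. Jurca and G. Radanovic. Peer Truth Serum: Incentives for crowdsourcing measurements and opinions. arXiv:1704.05269, 2017.

[4] B. Faltings, J. J. Li and R. Jurca. Incentive mechanisms for community sensing. *IEEE Transactions on Computers*, 63(1):115–128, 2014.

[5] R. Frongillo and J. Witkowski. A geometric perspective on minimal peer prediction. *ACM Transactions on Economics and Computation*, 5(3), 2017.

[6] Y. Gao, C. Kroer and A. Peysakhovich. Online market equilibrium with application to fair division. arXiv:2103.12936, 2021.

[7] R. Jurca and B. Faltings. Incentives for expressing opinions in online polls. In *Proc. ACM Conference on Electronic Commerce*, pp. 119–128, 2008.

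[8] N. Miller, P. Resnick and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51:1359–1373, 2005.

[9] D. Prelec. A Bayesian truth serum for subjective data. *Science*, 306:462–466, 2004.

[10] T. A. Qiu, M. Carroll and C. Allen. Truthfulness despite weak supervision: Evaluating and training LLMs using peer prediction. arXiv:2601.20299, 2026.

[11] G. Radanovic and B. Faltings. Partial truthfulness in minimal peer prediction mechanisms with limited knowledge. In *Proc. AAAI*, 2018. arXiv:1711.06614.

[12] A. Sainte-Laguë. La représentation proportionnelle et la méthode des moindres carrés. *Annales scientifiques de l'École Normale Supérieure*, 27:529–542, 1910.

[13] V. Shnayder, A. Agarwal, R. Frongillo and D. C. Parkes. Informed truthfulness in multi-task peer prediction. In *Proc. ACM Conference on Economics and Computation*, 2016.

[14] M. Stone. The opinion pool. *Annals of Mathematical Statistics*, 32(4):1339–1342, 1961.

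[15] J. Witkowski and D. C. Parkes. Peer prediction without a common prior. In *Proc. ACM Conference on Electronic Commerce*, pp. 964–981, 2012.

[16] J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15(2):109–144, 1977.
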